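\documentclass[oneside]{amsart}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {-2.5ex\@plus -1ex \@minus -.2ex}{-1em}{\normalfont\normalsize\bfseries}}
\makeatother

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Cc{\mathcal C}
\def\Ec{\mathcal E}
\def\Lc{\mathcal L}
\def\Oc{\mathcal O}
\def\Xc{\mathcal X}
\def\Yc{\mathcal Y}
\def\Id{\mathrm{Id}}
\def\KL{\mathrm{KL}}
\def\SK{\mathrm{SK}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

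\title[Deflating unknown slow modes in EOT]{Deflating the Slow Modes of Entropic Optimal Transport without Knowing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider an entropic optimal transport problem at temperature $\varepsilon$ whose Sinkhorn map, linearized at the solution, has at most $\ell$ nontrivial eigenvalues above $1-\gamma$. From any potential within $B\varepsilon$ of the solution in uniform norm ($B\ge1$), we compute the optimal coupling to relative entropy $\omega$ with
$\Oc\big(B(B+\ell)\gamma^{-1/2}\log^4(2B/\omega)\big)$
products with the Gibbs kernel. The algorithm is deterministic and is given no eigenvector. The bound does not depend on the number of points, on the dimension, or on how slow the $\ell$ modes are. When infinite costs are allowed, we show that deterministic algorithms need order $(\ell+1)/\sqrt\gamma$ products for inverse polynomial accuracy, already for $B=1$. The proof does not use stability of spectral projectors, which we show can fail.
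\end{abstract}

\maketitle

% --------------------------------------------------
\section{Introduction}

Entropic optimal transport (EOT) is usually solved by the Sinkhorn--Knopp (SK) iteration, which touches the cost only through products with the Gibbs kernel \citep{cuturi,peyre}. Its asymptotic rate is read from the singular values $1=\rho_0\ge\rho_1\ge\cdots$ of the optimal coupling: each sweep multiplies the error by $\rho_1^2$. At small temperature $\varepsilon$, the gap $1-\rho_1$ can be exponentially small in $1/\varepsilon$.

\citet{cgv} proposed to treat the first $\ell$ modes by Newton steps. They proved that their method, SK--NR$(\ell)$, converges, and that its local rate is $\rho_{\ell+1}^2$ when it is given the exact eigenvectors. These eigenvectors depend on the unknown solution, so in practice they are taken from a higher temperature, on the strength of a conjectured stability. The resulting count of $\log(1/\omega)/(1-\rho_{\ell+1})$ iterations for accuracy $\omega$ is stated there as a heuristic.

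This leaves a basic question. \emph{Is an EOT problem easy as soon as its solution has few slow modes?} There are two obstacles. A mode can only be exploited if it is known very precisely, since an error in it costs more than the small gain it offers. Moreover, the hypothesis concerns the Hessian at the solution only, and the Hessian at the current iterate may have many more slow modes. We show that the answer is nevertheless yes, and that the gap $1-\rho_{\ell+1}$ enters only through its square root.

\paragraph{Related work.}
General global bounds for SK are either exponential in $1/\varepsilon$ \citep{franklin} or polynomial in $1/\omega$ \citep{dvurechensky,wang}. The asymptotic rate $\rho_1^2$ is in \citet{knight}. Global results for matrix scaling under a spectral gap are given by \citet{kwok} and \citet{he}, and accelerated variants of SK are studied by \citet{chenxu}. For regular marginals, \citet{cdv} and \citet{ccgt} prove linear rates that are polynomial in $\varepsilon$. A linear rate for SK itself can never be better than $\rho_1^2$, so such results cannot cover problems with even one exponentially slow mode.

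Box-constrained Newton methods \citep{cohen,allenzhu} need no spectral hypothesis, and we borrow their outer loop. Their inner solvers read the entries of the matrix in order to sparsify it. Our task is to solve the inner problem with kernel products alone, in a number that does not grow with the size of the problem.

For a quadratic objective with $\ell$ small eigenvalues and the rest in $[\gamma,1]$, conjugate gradients need about $(\ell+1)/\sqrt\gamma$ steps, up to logarithms \citep{axelsson}. Our main theorem is a global, nonlinear counterpart for EOT. We know of no earlier bound for kernel products that is independent of the size and polynomial in $\ell$, $1/(1-\rho_{\ell+1})$, $1/\varepsilon$ and $\log(1/\omega)$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{What is stable.} Spectral projectors need not be stable as $\varepsilon\to0$, even for the quadratic cost between two analytic curves (Proposition~\ref{prop:chaos}). On \emph{bounded} functions, however, powers of the linearized SK map are always stable, with an error controlled by relative entropy (Theorem~\ref{thm:stability}).

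\item \textbf{Global deflation without eigenvectors.} If $\rho_{\ell+1}^2\le1-\gamma$ and the starting potential is within $B\varepsilon$ of the solution, then Algorithm~\ref{alg} reaches relative entropy $\omega$ with
$$\Oc\Big(\frac{B(B+\ell)}{\sqrt\gamma}\,\log^4\frac{2B}{\omega}\Big)$$
kernel products (Theorem~\ref{thm:main}). For a bounded cost one can start from zero with $B=\max(1,\osc\Cc/\varepsilon)$. At the price of one more logarithm, $\ell$ and $\gamma$ need not be known (Corollary~\ref{cor:adaptive}).

\item \textbf{Optimality in $\ell$ and $\gamma$.} For deterministic algorithms and costs that may be infinite, the factor $(\ell+1)/\sqrt\gamma$ is necessary, already for $B=1$ and inverse polynomial $\omega$ (Theorem~\ref{thm:lower}).

\item \textbf{Multimodal data.} For the quadratic cost on the unit ball, suppose that one marginal is a mixture of $q$ measures with bounded Poincar\'e constants. Then the count is polynomial in $q$, $1/\varepsilon$ and $\log(1/\omega)$, whatever the dimension and the other marginal (Corollary~\ref{cor:mixture}).
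\end{enumerate}

\paragraph{Notations.}
We write $\KL$ for relative entropy, $\osc h=\sup h-\inf h$, and $\clip$ for pointwise truncation to $[-1,1]$. We set $\sign(0)=1$. Constants in $\Oc(\cdot)$ are absolute.

% --------------------------------------------------
\section{Preliminaries on entropic transport and its spectrum}

\paragraph{Potentials and couplings.}
Let $(\Xc,\alpha)$ and $(\Yc,\beta)$ be standard Borel probability spaces, finite or not. Let $\Cc:\Xc\times\Yc\to\R\cup\{+\infty\}$ be measurable and let $\varepsilon>0$. We assume throughout that there are real measurable potentials $f^*,g^*$ for which
$$\pi^*=\exp\Big(\frac{f^*\oplus g^*-\Cc}{\varepsilon}\Big)\,\alpha\otimes\beta$$
has marginals $\alpha$ and $\beta$. This always holds for bounded costs. After deleting null sets, we may assume that the two marginal equations hold at every point.

For $f$ with $f-f^*$ bounded, put
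$$f^{\Cc,\varepsilon}(y)=-\varepsilon\log\int e^{(f(x)-\Cc(x,y))/\varepsilon}\alpha(dx),
\qquad
\pi_f=\exp\Big(\frac{f\oplus f^{\Cc,\varepsilon}-\Cc}{\varepsilon}\Big)\,\alpha\otimes\beta .$$
We measure the error of $f$ by
\begin{equation}\label{eq:error}
\KL(\pi^*\|\pi_f)=\frac1\varepsilon\Big(\int(f^*-f)\,d\alpha+\int(g^*-f^{\Cc,\varepsilon})\,d\beta\Big),
\end{equation}
which is the semi-dual optimality gap divided by $\varepsilon$.

\paragraph{The linearized SK map.}
For a probability $\pi$ on $\Xc\times\Yc$ and $(X,Y)\sim\pi$, let
$$P_\pi w(x)=\E\big[\,\E[w(X)\mid Y]\;\big|\;X=x\big].$$
This is a Markov operator. On $L^2$ of the first marginal it is self-adjoint, its spectrum lies in $[0,1]$, and
$\langle w,(\Id-P_\pi)w\rangle=\E\Var(w(X)\mid Y)$.
The operator $P_{\pi^*}$ is the derivative of an SK sweep at the solution, and the semi-dual Hessian there is $-(\Id-P_{\pi^*})/\varepsilon$ \citep{cgv}.

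\paragraph{Assumptions.}
Let $\ell\ge0$ be an integer, $\gamma\in(0,1]$ and $B\ge1$.
\begin{itemize}
\item[$(\mathrm G_{\ell,\gamma})$] The spectral subspace of $P_{\pi^*}$ for $(1-\gamma,1]$ has dimension at most $\ell+1$.
\item[$(\mathrm W_B)$] We are given $f_0$ with $\|f_0-f^*\|_\infty\le B\varepsilon$, for some choice of the additive constant in $f^*$.
\end{itemize}
When $P_{\pi^*}$ is compact, its eigenvalues are the $\rho_j^2$, and $(\mathrm G_{\ell,\gamma})$ says that $\rho_{\ell+1}^2\le1-\gamma$. For a bounded cost, $\osc f^*\le\osc\Cc$, so $(\mathrm W_B)$ holds with $f_0=0$ and $B=\max(1,\osc\Cc/\varepsilon)$. A warm start can make $B$ much smaller.

\paragraph{Model of computation.}
A \emph{kernel product} is one evaluation of
$$\phi\mapsto\int e^{-\Cc(x,\cdot)/\varepsilon}\phi(x)\,\alpha(dx)
\qquad\text{or}\qquad
\psi\mapsto\int e^{-\Cc(\cdot,y)/\varepsilon}\psi(y)\,\beta(dy).$$
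An SK sweep uses two. Algorithms have no other access to $\Cc$, and arithmetic is exact.

% --------------------------------------------------
\section{Which spectral information is stable}

\paragraph{Projectors are not.}
No general guarantee can rest on the stability of eigenvectors as $\varepsilon\to0$.

\begin{prop}\label{prop:chaos}
There are two closed analytic curves in $\R^4$ such that, for their uniform measures and the quadratic cost, the following holds. Fix $\ell\ge1$, a temperature $\varepsilon'$, and finitely many eigenfunctions at temperature $\varepsilon'$ with nonzero eigenvalues. For all small $\varepsilon$, they are orthogonal to every eigenfunction associated with $\rho_1^2,\dots,\rho_\ell^2$ at temperature $\varepsilon$.
\end{prop}
\begin{proof} The example is given in Section~\ref{app:chaos}. \end{proof}

Closeness of the couplings does not help either. A set of tiny mass can be almost disconnected from the rest at a tiny cost in entropy, and each such set adds an eigenvalue near $1$.

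\paragraph{Bounded functions are.}
The normalized eigenfunctions created in this way are tall and narrow, so bounded test functions hardly see them. The next statement makes this precise.

\begin{thm}[Stability on bounded functions]\label{thm:stability}
Let $\pi,\pi'$ be probability measures on $\Xc\times\Yc$, and let $\pi_1$ be the first marginal of $\pi$. For every integer $T\ge1$ and every measurable $\xi$ with $|\xi|\le1$,
$$\big\|P_{\pi'}^T\xi-P_\pi^T\xi\big\|_{L^2(\pi_1)}^2\le4T\,\KL(\pi\|\pi').$$
\end{thm}
\begin{proof} This is Pinsker's inequality on path space; see Section~\ref{app:stability}. \end{proof}

\paragraph{Why this is enough.}
Let $P$ be the operator of an iterate whose error is at most $\Delta$, and let $T$ be of order $\gamma^{-1}\log(1/\Delta)$. By Theorem~\ref{thm:stability}, $P^T\xi$ lies within $\Oc(\sqrt{T\Delta})$ of the slow subspace of the \emph{solution}. A further $T$ steps cancel the factor $T$ in the Hessian norm. So, in that norm, all the functions $P^{2T}\xi$ with $|\xi|\le1$ lie within $\Oc(\sqrt\Delta)$ of one subspace of dimension about $\ell$ (Lemma~\ref{lem:rank}).

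The squared error of these filtered functions is of the order of the remaining optimality gap, which is the precision that a descent step needs. The modes therefore become more accurate at the same pace as the iterate.

% --------------------------------------------------
\section{Algorithm}

Fix a tolerance $\omega\in(0,1]$ and set
\begin{gather*}
\tau=\frac{\omega e^{-B}}8,\qquad R=7B+\log\frac{16}\omega,\qquad\Lambda=\log\frac{33R}\omega,\\
T=\lceil\Lambda/\gamma\rceil,\qquad N=\lceil(\ell+2)\Lambda+144R\rceil .
\end{gather*}

\paragraph{An extra point.}
We write potentials as $f=f_0+\varepsilon u$ and use the kernel $k=d\pi_{f_0}/d(\alpha\otimes\beta)$. To keep $u$ bounded, we add a point $o$ to each space and put
$$\hat\alpha=\tfrac12(\alpha+\delta_o),\quad\hat\beta=\tfrac12(\beta+\delta_o),\quad
k(x,o)=k(o,y)=\tau,\quad k(o,o)=1 .$$
This plays the role of the exponential regularizer of \citet{cohen}. For a bounded function $u$ on $\Xc\cup\{o\}$, define
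\begin{gather*}
\hat Z_u(y)=\int k(x,y)e^{u(x)}\hat\alpha(dx),\qquad
\hat\pi_u=\frac{k(x,y)e^{u(x)}}{\hat Z_u(y)}\,\hat\alpha\otimes\hat\beta,\\
F(u)=\KL(\pi^\circ\|\hat\pi_u),\qquad\text{where }\pi^\circ=\tfrac12(\pi^*+\delta_{(o,o)}).
\end{gather*}
Up to an additive constant, $F(u)=\int\log\hat Z_u\,d\hat\beta-\int u\,d\hat\alpha$, so values of $F$ can be compared without knowing $\pi^*$. The second marginal of $\hat\pi_u$ is $\hat\beta$. We denote the first by $\alpha_u=a_u\hat\alpha$. The sweep $\SK(u)$ is $u-\log a_u$, shifted so as to vanish at $o$.

\paragraph{The local model.}
At the current point $u$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\alpha_u)$. We write
\begin{gather*}
P=P_{\hat\pi_u},\qquad A=\Id-P,\qquad\Ec(w)=\langle w,Aw\rangle,\\
\Lc(w)=\int w\,d(\hat\alpha-\alpha_u),\qquad r=\min(1/a_u-1,\,1).
\end{gather*}
Thus $-\Lc$ and $\Ec$ are the first two derivatives of $F$, and $r$ is a truncated residual with $|r|\le1$. High frequencies are handled through
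$$J(w)=\Lc(w)-2\Ec(w)-\|w\|^2/T .$$
For low frequencies we use a polynomial $p_\eta$, defined for $\eta\in(0,1)$, such that
\begin{equation}\label{eq:poly}
\deg p_\eta\le\Big\lceil\sqrt{4T\log(2/\eta)}\Big\rceil,\qquad
|p_\eta(s)|\le1,\quad|p_\eta(s)-s^{2T}|\le\eta\quad\text{on }[0,1].
\end{equation}
It is the truncated Chebyshev expansion of $s^{2T}$. The coefficients of that expansion are the law of the absolute value of a sum of $2T$ random signs, so \eqref{eq:poly} follows from Hoeffding's inequality \citep[Chapter~3]{sachdeva}.

\begin{algorithm}[ht]
\caption{Sinkhorn--Newton with self-generated modes}\label{alg}
\begin{algorithmic}[1]
\Require Starting potential $f_0$, parameters $B,\ell,\gamma$, tolerance $\omega$
\State $u\gets0$, \ $\Delta\gets2B$
\While{$\Delta>\omega/2$}
  \State $\mu\gets\Delta/(8R)$, \ $\eta\gets2^{-13}\mu$
  \For{$\lceil2^{15}R\rceil$ iterations}
    \State Maximize $J$ on $\{|w|\le1\}$ by accelerated projected gradient from $0$
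    \State $w_{\rm high}\gets$ the result after $\lceil2\sqrt{2T+1}\,\rceil$ steps
    \State $S\gets p_\eta(P)$, \ $z_0\gets0$
    \For{$j=1,\dots,N$}
      \State $\xi_j\gets\sign\big(S(r-4Az_{j-1})\big)$, \ $v_j\gets S\xi_j$ \Comment{New mode}
      \State $m_j\gets\max_{c\in\R^j}\ \langle r,\sum_ic_iv_i\rangle-2\Ec(\sum_ic_iv_i)-N\mu|c|^2$
      \State $z_j\gets\sum_ic_iv_i$ for the maximizer $c$ \Comment{Reduced Newton step}
    \EndFor
    \State $w_{\rm low}\gets\clip\big(4\eta\,z_N/\max(m_N,4\eta)\big)$
    \State $u'\gets$ the point with least $F$ among $\SK(u)$, $u+w_{\rm high}$, $u+w_{\rm low}$
    \State $u\gets\SK(u')$
  \EndFor
  \State $\Delta\gets\Delta/2$
\EndWhile
\State \Return $f=f_0+\varepsilon u|_{\Xc}$
\end{algorithmic}
\end{algorithm}

\paragraph{Cost of an iteration.}
Applying $P$ takes two kernel products, and applying $S$ takes $\Oc(\Lambda/\sqrt\gamma)$. An iteration therefore takes $\Oc(N\Lambda/\sqrt\gamma)$ products. If $\Xc$ has $n$ points, it also stores $\Oc(N)$ vectors and spends $\Oc(N^2n+N^3)$ operations on the small linear systems.

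\paragraph{Convergence.}
We can now state the main result.

\begin{thm}\label{thm:main}
Assume $(\mathrm G_{\ell,\gamma})$ and $(\mathrm W_B)$, and let $\omega\in(0,1]$. Algorithm~\ref{alg} returns $f$ with $\KL(\pi^*\|\pi_f)\le\omega$ after
$$\Oc\Big(\frac{B(B+\ell)}{\sqrt\gamma}\,\log^4\frac{2B}\omega\Big)$$
kernel products.
\end{thm}
\begin{proof}
The full proof is in Section~\ref{app:main}, and its outline is as follows. Convexity provides a bounded direction with slope $\mu$ and energy $\Oc(\mu)$. If its high frequency part carries half of the slope, then $w_{\rm high}$ makes progress. Otherwise every new mode $v_j$ has slope of order $\mu$, until the reduced problem has gained a fixed fraction of $\mu$. The modes lie near a space of dimension $\ell+2$, so their Gram determinant is small. This forces the gain to occur within $N$ steps.
\end{proof}

\paragraph{Global complexity.}
The best pair $(\ell,\gamma)$ can be found automatically.

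\begin{cor}\label{cor:adaptive}
Assume $(\mathrm W_B)$. There is a deterministic algorithm, with inputs $f_0,B,\omega$ only, that has the following property. For every pair $(\ell,\gamma)$ satisfying $(\mathrm G_{\ell,\gamma})$, it stops with $\KL(\pi^*\|\pi_f)\le\omega$ within $\Oc(\log\frac{\ell+2}\gamma)$ times the bound of Theorem~\ref{thm:main}.
\end{cor}
\begin{proof} We search over the parameters with a stopping test; see Section~\ref{app:adaptive}. \end{proof}

Suppose for instance that the cost is bounded and that $1-\rho_{\ell+1}\ge e^{-\lambda/\varepsilon}$ for a fixed $\ell$. This is the regime where \citet{cgv} predict about $e^{\lambda/\varepsilon}$ iterations. From a cold start we obtain $e^{\lambda/(2\varepsilon)}$, up to factors polynomial in $1/\varepsilon$ and $\log(1/\omega)$.

The next result shows that the dependence on $\ell$ and $\gamma$ in Theorem~\ref{thm:main} is sharp up to logarithms.

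\begin{thm}\label{thm:lower}
Let $\ell\ge0$, $\gamma\le1/256$ and $M=(\ell+1)/\sqrt\gamma$. Let $\alpha=\beta$ be Lebesgue measure on $[0,1]$, and let $f_0=0$. Consider any deterministic algorithm that applies the kernel to at most $M/11$ integrable functions and returns a bounded potential $f$. There is a cost with values in $\R\cup\{+\infty\}$, satisfying $(\mathrm G_{\ell,\gamma})$ and $(\mathrm W_1)$, for which
$$\KL(\pi^*\|\pi_f)\ge\frac1{3M^3}.$$
\end{thm}
\begin{proof} We hide a path of length about $M/2$ in the kernel; see Section~\ref{app:lower}. \end{proof}

On this class, Theorem~\ref{thm:main} gets below that error with $\Oc(M\log^4M)$ products.

\paragraph{Origin of the ingredients.}
Enriching a coarse space with smoothed vectors is the principle of adaptive multigrid \citep{brezina}. The sign is the linear oracle of \citet{frank} for the uniform ball. Placed between two filters, it is what makes Theorem~\ref{thm:stability} applicable. The log-determinant argument is of the kind used for the second-order perceptron \citep{cesa}, and the lower bound adapts the chain constructions of convex optimization \citep{nesterov}.

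\paragraph{Limitations.}
The numerical constants are chosen for the proof, and we report no experiments. We do not know the best dependence on $B$. From a cold start, the factor $B^2$ makes our bound weaker than that of \citet{cdv} for a log-concave marginal. We do not improve on the running time of \citet{cohen} for matrices given entry by entry. Finally, the error is measured on couplings, and potentials may remain inaccurate along modes whose gap is much smaller than $\omega$.

% --------------------------------------------------
\section{Problems with few slow modes}

Assumption $(\mathrm G_{\ell,\gamma})$ can often be checked from the cost and one marginal. We say that a measure on $\R^d$ has Poincar\'e constant at most $\sigma^2$ if $\Var(v)\le\sigma^2\E|\nabla v|^2$ for all bounded Lipschitz $v$ of class $C^1$. The measure may be singular, for example a point mass or the uniform measure on an arc.

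\begin{prop}\label{prop:few}
Let $\alpha$ be arbitrary and let $\Cc$ be real valued.
\begin{enumerate}
\item[(a)] Let $\beta=\sum_{i=1}^qp_i\beta_i$ on $\R^d$, where each $\beta_i$ has Poincar\'e constant at most $\sigma^2$. Suppose that $\Cc(x,\cdot)$ is $C^1$ on $\R^d$ and that $|\nabla_y\Cc(x,y)-\nabla_y\Cc(x',y)|\le D$ for all $x,x',y$. Then $(\mathrm G_{q-1,\gamma})$ holds with $1/\gamma=1+\sigma^2D^2/(4\varepsilon^2)$.
\item[(b)] Let $\Yc$ be finite. Take any $\beta$-reversible Markov matrix $W$ that only joins pairs with $\osc\big(\Cc(\cdot,y)-\Cc(\cdot,y')\big)\le\varepsilon$. Let $0=\nu_0\le\nu_1\le\cdots$ be the eigenvalues of $\Id-W$. If $\nu_{\ell+1}>0$, then $(\mathrm G_{\ell,\gamma})$ holds with $1/\gamma=1+1/\nu_{\ell+1}$.
\end{enumerate}
\end{prop}
\begin{proof} Both parts are proved in Section~\ref{app:few}. \end{proof}

Part (a) is an analogue for EOT of the higher spectral gap of mixtures used in sampling \citep{koehler}. Part (b) applies to point clouds, and it makes one side of the analogy with spectral clustering in \citet{cgv} precise. Combining (a) with Theorem~\ref{thm:main}, for $D=2$ and $B=2/\varepsilon$, gives the following.

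\begin{cor}\label{cor:mixture}
Let $\Cc(x,y)=|x-y|^2/2$ and $\varepsilon\le1$, with both marginals in the unit ball of $\R^d$. Suppose that $\beta$ is a mixture of $q$ measures with Poincar\'e constants at most $\sigma^2$. Then accuracy $\omega$ is reached from $f_0=0$ with
$$\Oc\Big(\frac1\varepsilon\Big(q+\frac1\varepsilon\Big)\Big(1+\frac\sigma\varepsilon\Big)\log^4\frac4{\varepsilon\omega}\Big)$$
kernel products.
\end{cor}

The algorithm is not told the components, and their weights and separations play no role. In contrast, SK has an exponentially small gap in this class: for $\alpha=\beta=(\delta_0+\delta_1)/2$ one finds $\rho_1=\tanh(1/(4\varepsilon))$.

% --------------------------------------------------
\section{Conclusion}

Few slow modes at the solution are enough to make EOT globally tractable with kernel products. The modes need not be known, nor be stable in temperature, because each iterate reveals them to the precision needed for the next step. For bounded $B$, the worst-case deterministic cost is $(\ell+1)/\sqrt\gamma$ up to logarithms. Two natural questions remain: the optimal dependence on $B$, and whether modes can provably be reused from one iteration to the next.

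\begin{thebibliography}{99}

\bibitem[Allen-Zhu et~al.(2017)]{allenzhu}
Z.~Allen-Zhu, Y.~Li, R.~Oliveira, and A.~Wigderson. Much faster algorithms for matrix scaling. \emph{FOCS}, 2017.

\bibitem[Axelsson and Lindskog(1986)]{axelsson}
O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.

\bibitem[Beck(2017)]{beck}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Brezina et~al.(2004)]{brezina}
M.~Brezina, R.~Falgout, S.~MacLachlan, T.~Manteuffel, S.~McCormick, and J.~Ruge. Adaptive smoothed aggregation ($\alpha$SA). \emph{SIAM J. Sci. Comput.} 25, 2004.

\bibitem[Cesa-Bianchi et~al.(2005)]{cesa}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM J. Comput.} 34, 2005.

\bibitem[Chen and Xu(2026)]{chenxu}
L.~Chen and Z.~Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267.

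\bibitem[Chhaibi et~al.(2025)]{cgv}
R.~Chhaibi, S.~Gratton, and S.~Vaiter. Faster computation of entropic optimal transport via stable low frequency modes. arXiv:2506.14780.

\bibitem[Chiarini et~al.(2024)]{ccgt}
A.~Chiarini, G.~Conforti, G.~Greco, and L.~Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

\bibitem[Chizat et~al.(2024)]{cdv}
L.~Chizat, A.~Delalande, and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

\bibitem[Cohen et~al.(2017)]{cohen}
M.~B. Cohen, A.~M\k{a}dry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.

\bibitem[Cuturi(2013)]{cuturi}
M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.

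\bibitem[Dvurechensky et~al.(2018)]{dvurechensky}
P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.

\bibitem[Frank and Wolfe(1956)]{frank}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.

\bibitem[Franklin and Lorenz(1989)]{franklin}
J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra Appl.} 114/115, 1989.

\bibitem[He(2026)]{he}
K.~He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

\bibitem[Knight(2008)]{knight}
P.~A. Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.

\bibitem[Koehler et~al.(2024)]{koehler}
F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

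\bibitem[Kwok et~al.(2021)]{kwok}
T.~C. Kwok, L.~C. Lau, and A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. \emph{SIAM J. Comput.} 50, 2021.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Peyr\'e and Cuturi(2019)]{peyre}
G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.} 11, 2019.

\bibitem[Sachdeva and Vishnoi(2014)]{sachdeva}
S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.} 9, 2014.

\bibitem[Wang(2026)]{wang}
G.~Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

\end{thebibliography}

% --------------------------------------------------
\appendix
\section{Supplementary Material}

\subsection{Preliminary formulas}

Let $u,w$ be bounded functions on $\Xc\cup\{o\}$, and take conditional expectations under $\hat\pi_u$. Since $\pi^\circ$ has marginals $\hat\alpha$ and $\hat\beta$,
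\begin{equation}\label{eq:increment}
F(u+w)-F(u)=\int\log\E[e^w\mid y]\,\hat\beta(dy)-\int w\,d\hat\alpha .
\end{equation}
Hence $F$ is convex, and it is unchanged when a constant is added to $u$.

\paragraph{The SK step.}
Put $\kappa=\KL(\hat\alpha\|\alpha_u)$. For $w=-\log a_u$, Jensen's inequality bounds the first term of \eqref{eq:increment} by $\log\int a_u^{-1}d\alpha_u=0$. Together with the data processing inequality, this gives
\begin{equation}\label{eq:sk}
F(\SK(u))\le F(u)-\kappa,\qquad\kappa\le F(u).
\end{equation}
We have $\kappa=\int h(1/a_u)\,d\alpha_u$ with $h(t)=t\log t-t+1$. This function satisfies $h(t)\ge(t-2)_+$ for all $t>0$, and $h(t)\ge1/3$ for $t\le1/4$. Therefore
\begin{equation}\label{eq:trunc}
|\Lc(w)-\langle r,w\rangle|\le\kappa\|w\|_\infty,\qquad\alpha_u(a_u>4)\le3\kappa .
\end{equation}

\paragraph{The quadratic model.}
By Taylor's formula,
$$\log\E[e^w\mid y]-\E[w\mid y]=\int_0^1(1-s)\Var_s(w\mid y)\,ds,$$
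where $\Var_s$ refers to the conditional law tilted by $e^{sw}$. If $|w|\le1$, the tilt changes the density, and hence the variance, by a factor in $[e^{-2s},e^{2s}]$. Also $\int_0^1(1-s)e^{-2s}ds\ge1/4$ and $\int_0^1(1-s)e^{2s}ds\le2$. So
\begin{equation}\label{eq:model}
\Lc(w)-2\Ec(w)\le F(u)-F(u+w)\le\Lc(w)-\tfrac14\Ec(w)\qquad\text{for }|w|\le1 .
\end{equation}

\paragraph{The extra point.}
Let $u^*=(f^*-f_0)/\varepsilon$ on $\Xc$ and $u^*(o)=0$. By $(\mathrm W_B)$, $|u^*|\le B$.

\begin{lemma}\label{lem:ghost}
Assume $(\mathrm W_B)$. Let $u$ be bounded with $u(o)=0$, and put $f=f_0+\varepsilon u|_\Xc$.
\begin{enumerate}
\item[(i)] We have $\KL(\pi^*\|\pi_f)\le2F(u)$, $F(0)\le2B$ and $F(u^*)\le\omega/8$.
\item[(ii)] If $F(u)\le2B$, then $|\SK(u)|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_u(y)=\int_\Xc k(x,y)e^{u(x)}\alpha(dx)$ and $I_u=\int_\Xc e^ud\alpha$. Then $2\hat Z_u=Z_u+\tau$ on $\Yc$, and $2\hat Z_u(o)=1+\tau I_u$. Computing the relative entropy on $\Xc\times\Yc$ and at $(o,o)$ gives
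\begin{equation}\label{eq:ghost}
2F(u)=\KL(\pi^*\|\pi_f)+\int\log\Big(1+\frac\tau{Z_u}\Big)d\beta+\log(1+\tau I_u).
\end{equation}
All three terms are nonnegative. Since $Z_0=1$, both $Z_{u^*}$ and $I_{u^*}$ lie in $[e^{-B},e^B]$. This gives $F(u^*)\le\tau e^B=\omega/8$. It also gives
$$\KL(\pi^*\|\pi_{f_0})=\int u^*d\alpha-\int\log Z_{u^*}d\beta\le2B,$$
so $F(0)\le B+\tau\le2B$. This proves (i).

The first marginal equation of $\pi^*$ reads $e^{u^*(x)}\int k(x,\cdot)Z_{u^*}^{-1}d\beta=1$. Hence $\int k(x,\cdot)\,d\beta\le e^{2B}$. For $x\in\Xc$ we have
\begin{align*}
e^{-u(x)}a_u(x)&=\int\frac{k(x,y)}{Z_u(y)+\tau}\,\beta(dy)+\frac\tau{1+\tau I_u},\\
a_u(o)&=\int\frac\tau{Z_u(y)+\tau}\,\beta(dy)+\frac1{1+\tau I_u}.
\end{align*}
In particular $\log a_u$ is always bounded. If $F(u)\le2B$, then $1+\tau I_u\le e^{4B}$ by \eqref{eq:ghost}. The first line then lies in $[\tau e^{-4B},2e^{2B}/\tau]$ and the second in $[e^{-4B},2]$. Their ratio is $e^{-\SK(u)(x)}$, so $|\SK(u)|\le6B+\log(2/\tau)=R$.
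\end{proof}

\subsection{Proof of Proposition~\ref{prop:chaos}}\label{app:chaos}

Fix an irrational $\vartheta\in(0,1/2)$ and put $a=\cos\pi\vartheta$. For $s,t\in\R/\mathbb Z$, consider the curves in $\mathbb C^2$
$$x(s)=\big(\sqrt{2a}\,e^{2\pi is},\ e^{4\pi is}/\sqrt2\big),\qquad
y(t)=\big(\sqrt{2a}\,e^{2\pi it},\ -e^{4\pi it}/\sqrt2\big).$$
Up to a constant, $|x(s)-y(t)|^2/2=(\cos2\pi(t-s)-a)^2$. The optimal potentials are therefore constant. The operator $P_{\pi^*}$ is diagonal in the Fourier basis, with eigenvalues $|\widehat\chi_\varepsilon(j)|^2$, where $\chi_\varepsilon$ is the probability density proportional to $e^{-(\cos2\pi t-a)^2/\varepsilon}$. These eigenvalues tend to zero as $|j|\to\infty$. So the given eigenfunctions at temperature $\varepsilon'$ only involve frequencies $|j|\le j_0$, for some $j_0$.

As $\varepsilon\to0$, $\chi_\varepsilon$ converges weakly to $(\delta_{\vartheta/2}+\delta_{-\vartheta/2})/2$. The eigenvalue at frequency $j$ thus tends to $\cos^2\pi j\vartheta$. This limit is below $1$ for each $j\ne0$, but it comes arbitrarily close to $1$ for infinitely many $j$. Hence $\rho_\ell\to1$, while the eigenvalues with $0<|j|\le j_0$ stay away from $1$. Also $\rho_1<1$ for every $\varepsilon$. For small $\varepsilon$, the eigenfunctions of $\rho_1^2,\dots,\rho_\ell^2$ therefore only involve frequencies $|j|>j_0$. \qed

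\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Assume that $\KL(\pi\|\pi')$ is finite. Let $\mathbb P_x$ be the law of the path $x=X_0,Y_1,X_1,\dots,Y_T,X_T$ obtained by sampling alternately from the two conditional laws of $\pi$. Define $\mathbb P'_x$ in the same way from $\pi'$. Pinsker's inequality gives
$$|P_\pi^T\xi(x)-P_{\pi'}^T\xi(x)|^2\le2\KL(\mathbb P_x\|\mathbb P'_x).$$
If $X_0\sim\pi_1$, then under the first chain each pair $(X_{t-1},Y_t)$ and each pair $(X_t,Y_t)$ has law $\pi$. By the chain rule,
\begin{multline*}
\int\KL(\mathbb P_x\|\mathbb P'_x)\,\pi_1(dx)\\
=T\,\E_\pi\KL\big(\pi(\cdot\mid X)\|\pi'(\cdot\mid X)\big)+T\,\E_\pi\KL\big(\pi(\cdot\mid Y)\|\pi'(\cdot\mid Y)\big).
\end{multline*}
By the chain rule again, each expectation is at most $\KL(\pi\|\pi')$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:sk}, $F$ never increases along the algorithm. By Lemma~\ref{lem:ghost} and invariance under constants, every iterate satisfies $|u|\le R$. These two facts do not use $(\mathrm G_{\ell,\gamma})$.

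Fix a level $\Delta\in(\omega/2,2B]$, with $\mu=\Delta/(8R)$ and $\eta=2^{-13}\mu$. Our choice of parameters gives
\begin{equation}\label{eq:params}
(1-\gamma)^T\le e^{-\Lambda}\le\sqrt\Delta,\qquad\eta\le2^{-16}\sqrt\Delta,\qquad\log(1+2/\mu)\le\Lambda .
\end{equation}
The spectral assumption is used only in the next lemma.

\begin{lemma}\label{lem:rank}
Assume $(\mathrm G_{\ell,\gamma})$ and $F(u)\le\Delta$. There is a subspace $U\subset L^2(\alpha_u)$ of dimension at most $\ell+2$ such that
$$\operatorname{dist}\big(A^{1/2}S\xi,\,U\big)\le3\sqrt\Delta\qquad\text{whenever }|\xi|\le1 .$$
\end{lemma}

\begin{proof}
The operator $P_{\pi^\circ}$ acts as $P_{\pi^*}$ on $\Xc$ and fixes the value at $o$. Its spectral subspace $V$ for $(1-\gamma,1]$ thus has dimension at most $\ell+2$. In $L^2(\hat\alpha)$, the function $P_{\pi^\circ}^T\xi$ is within $(1-\gamma)^T$ of $V$. Apply Theorem~\ref{thm:stability} to $\pi^\circ$ and $\hat\pi_u$. With \eqref{eq:params}, it gives $v\in V$ such that
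$$\|P^T\xi-v\|_{L^2(\hat\alpha)}\le2\sqrt{T\Delta}+\sqrt\Delta\le3\sqrt{T\Delta}.$$
Let $\Omega=\{a_u\le4\}$. Since $|P^T\xi|\le1$, \eqref{eq:sk} and \eqref{eq:trunc} yield
$$\|P^T\xi-\mathbf 1_\Omega v\|^2\le36T\Delta+\alpha_u(\Omega^c)\le39T\Delta .$$
Take $U=A^{1/2}P^T(\mathbf 1_\Omega V)$. By the spectral theorem,
$$\|A^{1/2}P^T\|^2\le\max_{0\le s\le1}(1-s)s^{2T}\le\frac1{2eT}.$$
So $A^{1/2}P^{2T}\xi$ is within $\sqrt{39\Delta/(2e)}\le2.7\sqrt\Delta$ of $U$. By \eqref{eq:poly}, replacing $P^{2T}$ by $S$ adds at most $\eta$.
\end{proof}

In Steps 1 to 4 we assume $\Delta/2\le F(u)\le\Delta$, and we prove that one iteration lowers $F$ by at least $\eta$. If $\kappa\ge\eta$, the candidate $\SK(u)$ does so by \eqref{eq:sk}. We therefore assume $\kappa<\eta$.

\paragraph{Step 1: A good bounded direction exists.}
The function $w^\circ=(u^*-u)/(2R)$ satisfies $|w^\circ|\le1$. Since $F(u^*)\le\omega/8\le\Delta/4$, convexity gives
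$$F(u)-F(u+w^\circ)\ge\frac{F(u)-F(u^*)}{2R}\ge\mu .$$
By \eqref{eq:model}, $\Lc(w^\circ)\ge\mu+\Ec(w^\circ)/4$. Hence $w^*=\mu w^\circ/\Lc(w^\circ)$ satisfies
\begin{equation}\label{eq:witness}
|w^*|\le1,\qquad\Lc(w^*)=\mu,\qquad\Ec(w^*)\le4\mu .
\end{equation}
At least one of $\Lc(w^*-P^{2T}w^*)$ and $\Lc(P^{2T}w^*)$ is $\mu/2$ or more.

\paragraph{Step 2: The high frequency case.}
Suppose that $z=w^*-P^{2T}w^*$ has $\Lc(z)\ge\mu/2$. We have $|z|\le2$ and $\Ec(z)\le\Ec(w^*)\le4\mu$. Since $(1-s^{2T})^2\le2T(1-s)$ on $[0,1]$, we also have $\|z\|^2\le8T\mu$. Therefore
$$\max_{|w|\le1}J(w)\ge J(z/64)\ge\frac\mu{128}-\frac{16\mu}{64^2}=\frac\mu{256}.$$

We use the standard guarantee for accelerated projected gradient. For a smooth strongly convex function with condition number at most $K$, minimized over a closed convex set from a feasible point, $t$ steps give a feasible point whose optimality gap is at most $2(1-K^{-1/2})^t$ times the initial one. This follows from \citet[Theorem~10.42]{beck}, whose proof holds in any Hilbert space.

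On $L^2(\alpha_u)$, the function $-J$ has $K=2T+1$, and the projection is $\clip$. Since $J(0)=0$ and $2e^{-2}<1/2$, we get $J(w_{\rm high})\ge\mu/512$. By \eqref{eq:model},
$$F(u)-F(u+w_{\rm high})\ge J(w_{\rm high})\ge\eta .$$

\paragraph{Step 3: In the low frequency case, $m_N\ge4\eta$.}
Suppose now that $\Lc(P^{2T}w^*)\ge\mu/2$. By \eqref{eq:poly}, \eqref{eq:trunc} and \eqref{eq:witness},
\begin{equation}\label{eq:low}
\langle r,Sw^*\rangle\ge\mu/2-\kappa-\eta\ge\mu/3,\qquad\Ec(Sw^*)\le4\mu .
\end{equation}
Let $G_j$ be the Gram matrix of $A^{1/2}v_1,\dots,A^{1/2}v_j$, and put $H_j=2G_j+N\mu\,\Id$. The $j$-th reduced problem maximizes $\sum_ic_i\langle r,v_i\rangle-c^\top H_jc$. At its maximizer $c$,
\begin{equation}\label{eq:opt}
m_j=2\Ec(z_j)+N\mu|c|^2=\tfrac12\langle r,z_j\rangle .
\end{equation}
Extend the maximizer of problem $j-1$ by a zero coordinate. At that point, only the last partial derivative of the $j$-th objective can be nonzero, and it equals $d_j=\langle r-4Az_{j-1},v_j\rangle$. With $m_0=0$ and $\det H_0=1$, this gives
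\begin{equation}\label{eq:schur}
m_j-m_{j-1}=\frac{d_j^2}4\,(H_j^{-1})_{jj}=\frac{d_j^2}4\,\frac{\det H_{j-1}}{\det H_j}.
\end{equation}

Assume for contradiction that $m_N<4\eta=2^{-11}\mu$. Then $\Ec(z_{j-1})\le2^{-12}\mu$ for every $j$. The operator $S$ is self-adjoint, so $\xi_j$ maximizes $\langle r-4Az_{j-1},S\xi\rangle$ over $|\xi|\le1$. Comparing with $\xi=w^*$, and using \eqref{eq:low} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:slope}
d_j\ge\frac\mu3-4\sqrt{2^{-12}\mu\cdot4\mu}=\frac\mu3-\frac\mu8>\frac\mu5 .
\end{equation}

Next we bound the determinant. Each vector $A^{1/2}v_j$ has norm at most $1$. Splitting it along $U$ and $U^\perp$ gives $G_N=G'+G''$, with both terms positive semidefinite. The matrix $G'$ has rank at most $\ell+2$ and trace at most $N$. By Lemma~\ref{lem:rank}, $\tr G''\le9N\Delta$. Concavity of $\log\det$ gives $\log\det(\Id+X+Y)\le\log\det(\Id+X)+\tr Y$ for positive semidefinite $X,Y$. Hence
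$$\log\det\frac{H_N}{N\mu}\le(\ell+2)\log\Big(1+\frac2\mu\Big)+\frac{18\Delta}\mu\le(\ell+2)\Lambda+144R\le N .$$
Now sum \eqref{eq:schur}, and use \eqref{eq:slope} and the inequality between arithmetic and geometric means:
$$m_N\ge\frac{\mu^2}{100}\,\frac N{(\det H_N)^{1/N}}\ge\frac\mu{100e}>2^{-11}\mu .$$
This is a contradiction.

\paragraph{Step 4: The low frequency step makes progress.}
Let $\theta=4\eta/m_N\le1$, and let $c$ be the last maximizer. By \eqref{eq:opt},
$$\langle r,\theta z_N\rangle=8\eta,\qquad2\Ec(\theta z_N)+N\mu|\theta c|^2\le4\eta .$$
Thus $\sum_i|\theta c_i|\le\sqrt N|\theta c|\le1$. So $\theta z_N=S\xi$, where $\xi=\theta\sum_ic_i\xi_i$ satisfies $|\xi|\le1$.

The function $w_{\rm low}$ is the projection of $S\xi$ on $\{|w|\le1\}$. This set contains $P^{2T}\xi$, so $\|w_{\rm low}-S\xi\|\le\eta$. Clipping does not increase conditional variances, so $2\Ec(w_{\rm low})\le4\eta$. By \eqref{eq:trunc} and \eqref{eq:model},
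$$F(u)-F(u+w_{\rm low})\ge(8\eta-\eta-\kappa)-4\eta\ge\eta .$$

\paragraph{Step 5: Conclusion.}
The first level starts with $F(u)\le2B=\Delta$. While $F(u)$ lies in $[\Delta/2,\Delta]$, each iteration gains at least $\eta=2^{-16}\Delta/R$. After $\lceil2^{15}R\rceil$ iterations we therefore have $F(u)\le\Delta/2$, as the next level requires. On exit $F(u)\le\omega/2$, and Lemma~\ref{lem:ghost} gives $\KL(\pi^*\|\pi_f)\le\omega$.

There are $\Oc(\Lambda)$ levels, so the total number of products is $\Oc(RN\Lambda^2/\sqrt\gamma)$. With $L=\log(2B/\omega)$, we have $\Lambda=\Oc(L)$, $R=\Oc(BL)$ and $N=\Oc((B+\ell)L)$. This is the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}\label{app:adaptive}

Choose $\omega'\le1$ such that $2R'\sqrt{2\omega'}\le\omega$, where $R'=7B+\log(16/\omega')$. This is possible with $\log(1/\omega')=\Oc(L)$, where again $L=\log(2B/\omega)$. Run Algorithm~\ref{alg} with tolerance $\omega'$ and spectral parameters $(\lceil B\rceil2^i,4^{-j})$, for integers $i,j\ge0$, in order of increasing $i+j$. Stop at the first output $f$ for which the first marginal $\alpha_f$ of $\pi_f$ satisfies $2R'\|\alpha-\alpha_f\|_1\le\omega$.

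Every run returns $|u|\le R'$. The error \eqref{eq:error} is convex in $f$ and vanishes at $f^*$, so
$$\KL(\pi^*\|\pi_f)\le\int_\Xc(u^*-u)\,d(\alpha-\alpha_f)\le2R'\|\alpha-\alpha_f\|_1 .$$
An accepted output is therefore correct. Conversely, a run with valid parameters is accepted, by Theorem~\ref{thm:main} and Pinsker's inequality.

If $(\mathrm G_{\ell,\gamma})$ holds, some valid pair has $2^{i+j}\le4(1+\ell/B)/\sqrt\gamma$. There are $s+1$ runs with $i+j=s$, and each takes $\Oc(B^22^sL^4)$ products. Summing over $s$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: The instances.}
Let $n$ be the largest even integer not exceeding $M/2$. Then $n\ge8(\ell+1)$ and $n/2-2\ge n/4\ge M/11$. Let $Q$ be the symmetric stochastic tridiagonal $n\times n$ matrix with $Q_{i,i+1}=1/3$. Put $b_i=1$ for $i\le n/2$ and $b_i=0$ otherwise. For a partition of $[0,1]$ into cells $E_1,\dots,E_n$ of measure $1/n$, define
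$$e^{-\Cc(x,y)/\varepsilon}=nQ_{ij}\,e^{b_j-b_i}\qquad\text{for }(x,y)\in E_i\times E_j .$$
The solution is $f^*=-g^*=\varepsilon b_i$ on $E_i$, so $(\mathrm W_1)$ holds. The coupling $\pi^*$ has density $nQ_{ij}$.

The eigenvalues of $Q$ are $q_j=(1+2\cos(\pi j/n))/3$ for $0\le j<n$, and the nonzero eigenvalues of $P_{\pi^*}$ are the nonzero $q_j^2$. Since $1-q_j\ge4j^2/(3n^2)$ and $1+q_j\ge2/3$, we have $1-q_j^2\ge\gamma$ for $j\ge\ell+1$. So $(\mathrm G_{\ell,\gamma})$ holds for every partition.

\paragraph{Step 2: Choosing the partition during the run.}
Fix the two middle cells in advance. At any time, the fixed cells have indices in a centered interval $I$, and we call $E$ the rest of $[0,1]$. When the algorithm queries a function $\phi$, we commit to giving $\phi$, on every cell not yet fixed, the same average as on $E$. We then fix the two cells adjacent to $I$.

This is possible by Lyapunov's convexity theorem. It provides subsets of $E$, of any given measure up to that of $E$, on which all past queries have the same averages as on $E$. What remains of $E$ keeps these averages too.

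The answer to the query is now determined. Indeed, all cell averages of $\phi$ are known, which gives the answer on the fixed cells. If $E_i$ is still not fixed, then its neighbors were not fixed before the query, and $b$ is constant on these indices. So for either of the two products, the answer on $E_i$ is the committed average of $\phi$, which does not depend on $i$.

After at most $n/2-2$ queries, the cells $E_1$ and $E_n$ are not fixed. We complete the partition in the same way, treating the output $f$ as one more query. Then $f$ has the same average on $E_1$ and on $E_n$.

\paragraph{Step 3: The error.}
Let $w_i$ be the average of $(f-f^*)/\varepsilon$ on $E_i$. Then $w_n-w_1=1$, so $|w_{i+1}-w_i|\ge1/n$ for some $i$. By \eqref{eq:error} and Jensen's inequality on each cell,
$$\KL(\pi^*\|\pi_f)\ge\frac1n\sum_j\Big(\log\sum_{i'}Q_{i'j}e^{w_{i'}}-\sum_{i'}Q_{i'j}w_{i'}\Big).$$
Each term is nonnegative. Some column $j$ has three entries equal to $1/3$, two of them in rows $i$ and $i+1$. By concavity of the logarithm, its term is at least $\frac23\log\cosh\frac{w_{i+1}-w_i}2$. Since $\log\cosh t\ge t^2/4$ for $|t|\le1$, the error is at least $1/(24n^3)\ge1/(3M^3)$. \qed

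\subsection{Proof of Proposition~\ref{prop:few}}\label{app:few}

We work under $\pi^*$. For bounded $w$, put $v(y)=\E[w(X)\mid Y=y]$ and $\Ec_*(w)=\E\Var(w(X)\mid Y)$. Then
\begin{equation}\label{eq:total}
\|w\|_{L^2(\alpha)}^2=\Ec_*(w)+\|v\|_{L^2(\beta)}^2 .
\end{equation}
To obtain $(\mathrm G_{\ell,\gamma})$, it suffices to show that $\Ec_*(w)\ge\gamma\|w\|_{L^2(\alpha)}^2$ on a subspace of $L^2(\alpha)$ of codimension at most $\ell+1$.

(a) The Gibbs formula defines the conditional law for every $y\in\R^d$. The gradient bound allows us to differentiate it, which gives
$$\nabla v(y)=-\frac1\varepsilon\Cov\big(w(X),\nabla_y\Cc(X,y)\mid Y=y\big).$$
In any unit direction, $\nabla_y\Cc(X,y)$ ranges over an interval of length at most $D$, so its variance is at most $D^2/4$. Thus $|\nabla v|^2\le D^2\Var(w\mid y)/(4\varepsilon^2)$. Summing the Poincar\'e inequalities of the components yields
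$$\|v\|_{L^2(\beta)}^2\le\frac{\sigma^2D^2}{4\varepsilon^2}\,\Ec_*(w)+\sum_{i=1}^qp_i\Big(\int v\,d\beta_i\Big)^2 .$$
This extends by continuity to all $w\in L^2(\alpha)$. The last sum vanishes under $q$ linear conditions on $w$, and \eqref{eq:total} concludes.

(b) Suppose $W(y,y')>0$. The density $h$ of $\pi^*(\cdot\mid y')$ with respect to $\pi^*(\cdot\mid y)$ has mean $1$ and satisfies $\sup h\le e\inf h$. Its variance is therefore at most $(e-1)^2/4<1$, and
$$(v(y')-v(y))^2=\Cov(w,h\mid y)^2\le\Var(w\mid y).$$
Summing against $\beta(y)W(y,y')$ gives $\langle v,(\Id-W)v\rangle_{L^2(\beta)}\le\Ec_*(w)$, and this extends to all $w\in L^2(\alpha)$. If $v$ is orthogonal to the first $\ell+1$ eigenvectors of $\Id-W$, then $\|v\|_{L^2(\beta)}^2\le\Ec_*(w)/\nu_{\ell+1}$. Again \eqref{eq:total} concludes. \qed

\end{document}
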